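# A SHARP LOGARITHMIC CONDITION FOR CROSS-VALIDATION OF THE CONDITIONAL EMPIRICAL DISTRIBUTION WITH ERGODIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the leave-one-out bandwidth proposed by Souddi, Madani and Bouzebda for the conditional set-indexed empirical process of ergodic data. We work with a one-dimensional semi-metric, bounded conditional densities, a marginal density bounded below, a kernel bounded away from zero on its support, and a polynomial grid of bandwidths above $n^{\gamma-1}$. We construct an ergodic process with uniform covariates and i.i.d. responses for which, along a subsequence, the rule selects the smallest available bandwidth up to a constant. The squared error can then be as large as $n^{-\gamma}$. Conversely, if the logarithm of the conditional density of the covariate given the past is integrable, the criterion for one set, or its average over a class, attains the rate $n^{-2\beta/(2\beta+1)}$ for Hölder smoothness $\beta\le1$, without mixing. The logarithm cannot be replaced by any function of smaller order.

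*AMS Subject Classification:* 62G08, 62G20, 62M10, 60G42.

*Key words and phrases:* Conditional distribution, Nadaraya-Watson estimator, cross-validation, ergodic data, martingale difference, counterexample.

## 1. Introduction

Kernel estimators of a conditional law were studied as set-indexed processes in [14] under strong mixing. Laib and Louani [10] showed how to dispense with mixing when the regression errors are martingale differences, and Souddi, Madani and Bouzebda [17] carried this approach to set-indexed processes with functional ergodic covariates. These limit theorems concern deterministic bandwidths. In [17, Section 3.1] it is proposed to choose the bandwidth by leave-one-out cross-validation, with the suggestion that the asymptotic theory extends to this choice.

The proposal has much support in other settings. Cross-validation is asymptotically optimal for independent data, see [6] and, for functional covariates, [15]. Mixing sequences are treated in [7, 18], some long memory models in [9], and martingale difference errors on a fixed design in [2]. The classical cause of failure is correlation of the errors [8], and uncorrelated errors have been put forward as a justification for cross-validation in autoregressions [3]. We know of no published result that decides whether the selected bandwidth has the right rate when the covariates are merely ergodic and may react to past responses.

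We answer this question for one-dimensional semi-metrics, under the assumptions of Section 2.1. Let $p_1$ be the conditional density of the covariate given the past. The selected bandwidth can be nearly the worst one available, even if $p_1\le1+\eta$ and the responses are i.i.d. On the other hand, the usual rate holds as soon as

$$\mathbb E\int_0^1\log\frac1{p_1(x)}\,dx<\infty, \tag{L}$$

and no weaker moment condition on $1/p_1$ suffices. The failure arises because the omitted response can influence where later covariates fall, and the leave-one-out predictor uses those covariates.

Our example uses adaptive binary search, the standard device for defeating thresholds in online learning and sampling [11, 1]. That a density bound limits such a search to logarithmic depth is a theme of [5]. The proofs also use the method of mixtures [16] and a martingale version of an inequality for functions of bounded variation used in [12].

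Section 2 gives the framework and Section 3 the results. The process is constructed in Section 4, and Section 5 discusses the scope of the results. Proofs are in Section 6, and Section 7 contains two further examples.

## 2. The Cross-Validated Conditional Empirical Distribution

Let $(X_i,Y_i)_{i\in\mathbb Z}$ take values in $\mathcal E\times\mathbb R^d$. We consider semi-metrics $d_{\mathcal E}(x,y)=|T(x)-T(y)|$, where $T:\mathcal E\to[0,1]$. Example 3 of [17] uses a semi-metric of this form, with $T(x)=\int x(t)\,dt$. We identify $X_i$ with $T(X_i)$.

For $C$ in a class $\mathcal C$ of Borel sets, write $Z_i=\mathbb 1_{\{Y_i\in C\}}$ and $K_{ij}=K(|X_i-X_j|/h)$. The estimator at $X_j$ and its leave-one-out version are

$$\mathbb G_n(C,X_j)=\frac{\sum_{i\le n}K_{ij}Z_i}{\sum_{i\le n}K_{ij}},\qquad \mathbb G_{n,j}(C,X_j)=\frac{\sum_{i\ne j}K_{ij}Z_i}{\sum_{i\ne j}K_{ij}},$$

with $0/0=1/2$. Put

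$$CV(C,h)=\frac1n\sum_{j=1}^n\big(Z_j-\mathbb G_{n,j}(C,X_j)\big)^2,\qquad ASE(C,h)=\frac1n\sum_{j=1}^n\big(\mathbb G_n(C,X_j)-\mathbb G(C\mid X_j)\big)^2,$$

where $\mathbb G(\cdot\mid x)$ is the law of $Y$ given $X=x$. Let $CV(h)$ and $ASE(h)$ be the averages of these quantities under a probability measure $\varpi$ on $\mathcal C$, joint measurability being assumed. The selected bandwidth $\hat h_n$ is any minimizer of $CV$ over a set $H_n$.

When $\mathcal C$ has one element, this is the rule of [17] with uniform weights. For larger classes [17] takes a supremum over $C$. Example 2 explains why we average instead.

### 2.1. Assumptions and notation

Let $\mathcal F_i=\sigma((X_j,Y_j):j\le i)$ and $\mathfrak G_{i-1}=\mathcal F_{i-1}\vee\sigma(X_i)$. Let $\Lambda\ge1$ be a constant.

**(A1)** The process is stationary and ergodic. Given $\mathcal F_{i-1}$, $X_i$ has a density $p_i\le\Lambda$ on $[0,1]$, and $f:=\mathbb Ep_1\ge1/\Lambda$.

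**(A2)** For some $\beta\in(0,1]$ and all $C\in\mathcal C$,

$$\mathbb P(Y_i\in C\mid\mathfrak G_{i-1})=\mathbb G(C\mid X_i),\qquad |\mathbb G(C\mid x)-\mathbb G(C\mid y)|\le\Lambda|x-y|^\beta .$$

Moreover $\sigma^2:=\int\mathbb E\,(Z_1-\mathbb G(C\mid X_1))^2\,\varpi(dC)>0$.

**(A3)** $K$ is continuous and nonincreasing on $[0,1]$, vanishes on $(1,\infty)$, and $K(1)>0$.

**(A4)** For some $\gamma\in(0,1)$ and $b>0$, $H_n$ is a nonempty deterministic subset of $[n^{\gamma-1},1]$ with at most $n^b$ elements.

### 2.2. Comments on the assumptions

Condition (A1) is a global counterpart of the small ball condition (H1) of [17], and (A2) corresponds to (H2) and (H3)(i) there. Kernels with $K(1)>0$ are usual for functional data and are used in the proof of Theorem 3 of [17]. A finite grid ensures that $\hat h_n$ exists.

Under (A1), condition (L) says that the divergence $\int f\log(f/p_1)$ has finite mean. This mean is the lautum information [13] between $X_1$ and the past. The ordinary mutual information is always finite under (A1).

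## 3. Main results

**Theorem 1** (Failure of cross-validation). *Assume (A3), (A4) and $a_n:=\min H_n=o(\log^{-2}n)$. Let $\eta\in(0,1)$, and let $\psi:(0,\infty)\to[0,\infty)$ be nondecreasing with $\liminf_{t\to\infty}\psi(t)/\log t=0$. Take $\mathcal C=\{(0,\infty)\}$. There are a stationary ergodic process, integers $n_k\to\infty$ and a constant $c>0$ with the following properties.*

*(i) $X_i$ is uniform on $[0,1]$, and $Y_i$ is standard normal and independent of $\mathfrak G_{i-1}$.*

*(ii) Almost surely $p_i\le1+\eta$, $p_i=1$ on $(\eta,1]$, and $\int_0^1\psi(1/p_i)\le\psi(1)+1$.*

*(iii) Along $n=n_k$, with probability tending to one,*

$$\hat h_n\le \frac{a_n}{c}\qquad\text{and}\qquad ASE(\hat h_n)\ge\frac c{na_n}.$$

*For the same process, $ASE(h_n)=O_{\mathbb P}(\log n/(nh_n))$ for every deterministic sequence $h_n\in H_n$.*

For instance, if $H_n$ extends from $n^{\gamma-1}$ to $n^{-\gamma}$ with $\gamma$ small, cross-validation incurs an error of at least $cn^{-\gamma}$ where $n^{\gamma-1}\log n$ is available.

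**Theorem 2** (Rate without mixing). *Assume (A1)-(A4) and (L), and suppose that $H_n$ contains a bandwidth $h_*\asymp n^{-1/(2\beta+1)}$. Then $h_*/\hat h_n=O_{\mathbb P}(1)$ and*

$$ASE(\hat h_n)=O_{\mathbb P}\big(n^{-2\beta/(2\beta+1)}\big).\tag{1}$$

Theorem 2 needs neither an entropy condition on $\mathcal C$ nor a rate in the ergodic theorem. The two theorems immediately give the exact threshold.

**Corollary 3.1.** *Assume (A3) and (A4). Suppose that $H_n$ contains $h_*\asymp n^{-1/(2\beta+1)}$ and that $\min H_n=o(h_*)$. For nondecreasing $\psi\ge0$, the condition $\mathbb E\int_0^1\psi(1/p_1)<\infty$ implies (1) for all models satisfying (A1)-(A2) if and only if*

$$\liminf_{t\to\infty}\frac{\psi(t)}{\log t}>0 .$$

**Remark 1.** The process of Theorem 1 satisfies the hypotheses that [17] places on the data, at every $x\in(\eta,1)$. Indeed, its conditional small ball probabilities there equal $2u$ for small $u$, and the conditional law of $Y$ is standard normal. It is also a factor of an i.i.d. sequence, hence mixing in the sense of ergodic theory.

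**Remark 2.** Formula (7) of [17] keeps the index $j$ in the denominator of $\mathbb G_{n,j}$. Theorem 1 holds for that version too, as noted at the end of its proof.

## 4. Construction of the Process

Fix an integer $M\ge1+1/\eta$ and put $L_0=h_0=1$. Choose integers $L_k>L_{k-1}$ recursively so that $q_k:=kL_{k-1}/L_k$ satisfies

$$q_k\le\eta2^{-k-2},\qquad q_k\,\psi(10^{L_k})\le2^{-k},\qquad 4L_k^5(9/10)^{L_k}\le1 .$$

The assumption on $\psi$ makes this possible. Next choose increasing integers $n_k\ge L_k^2$ so that $h_k:=a_{n_k}$ and $\nu_k:=10^{-L_k}n_kh_k$ satisfy

$$48Mh_k\le\min(q_k,h_{k-1}),\qquad \nu_k\ge L_k^3\log n_k .$$

Level $k$ of the construction acts in $J_k=[\eta2^{-k},\eta2^{-k}+q_k]$. We describe one level and drop the index $k$.

**Space.** Place $\lfloor q/(6Mh)\rfloor$ disjoint *blocks* of length $6Mh$ in $J_k$. Divide each block into $M$ *slots*, and give each slot the local coordinate $[-3h,3h)$.

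**Time.** Each integer time is independently a *marker* with probability $1/(Ln)$, and carries an independent uniform label in $\{1,\dots,M\}$. Different levels use independent markers and labels. If $t'$ is the last marker before $t$, the *clock* at time $t$ is $t-1-t'$ modulo $n$. In every block, the slot designated by the label of $t'$ is the *trap*. Put $\tau=\lfloor n/L^2\rfloor$. For $1\le r\le2L+1$, *round* $r$ consists of the clock values in $[(r-1)\tau,r\tau)$.

**Targets.** In each round, each trap receives extra observations in a target interval. In rounds $1,\dots,2L$ these form a *batch*, and $T_r$ denotes the sum of $Z_i-1/2$ over the batch of round $r$. Call the batch positive if $T_r\ge0$ and negative otherwise. Each trap proceeds as follows, starting afresh whenever the clock is zero.

1. *First search, rounds $1,\dots,L$.* Start from $[h,h+h/L]$. The target is the middle third of the current interval. Continue in the right third if the batch is positive, and in the left third otherwise. Write the final interval as $h+I_1$.
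2. *Second search, rounds $L+1,\dots,2L$.* Start from $I_1$ and proceed likewise, with left and right exchanged. Call the final interval $I_2$.
3. *Round $2L+1$.* The target is $I_2-h$. Its extra observations form the *mask*.

**Densities.** In the trap, the density of $X_t$ is $g_t=10^{-L}$ outside the rounds. During a round it is

$$g_t=10^{-L}+\frac{\nu'}{\tau\,|\text{target}|}\mathbb 1_{\text{target}},$$

where $\nu'=\nu$ in the searches and $\nu'=L^2\nu$ in the last round. Targets have length at least $9^{-L}h/L$, so $g_t\le1$. In the other slots of the block, the density is $1+(1-g_t)/(M-1)$ in local coordinates. Thus every block has mass equal to its length. Outside all blocks the density is $1$.

**Realization.** Let $(U_t)$ be i.i.d. uniform and $(Y_t)$ i.i.d. standard normal, independent of each other and of the markers and labels. If $U_t$ lies in no block, set $X_t=U_t$. Otherwise $X_t$ lies in the same block as $U_t$. During a round, the initial segment of the block of length $\nu'/\tau$ is mapped affinely onto the target, which produces the extra observations. The rest of the block is mapped by the quantile transform of the remaining density.

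The index sets of the batches depend only on $(U_t)$ and the markers. The covariates depend on the responses only through the sums of completed batches. Hence the process is a well-defined factor of an i.i.d. sequence, and is stationary and ergodic.

The label is independent of $g_t$, and averaging the density over the label gives $1$. Thus $X_t$ is uniform. The density is at most $1+\eta$, at least $10^{-L_k}$ on $J_k$, and equal to $1$ off $\bigcup_k J_k$. These deterministic bounds and the masses of the blocks survive conditioning on $\mathcal F_{t-1}$. This proves (i) and (ii) of Theorem 1, and (A1)-(A2) hold with $\Lambda=2$ and any $\beta$.

## 5. Concluding Remarks

Ergodicity and martingale difference errors do not justify leave-one-out cross-validation. In the present setting, the missing requirement is logarithmic control of the regions that the covariate can temporarily avoid.

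Theorem 2 is proved only for one-dimensional semi-metrics, and it concerns the rate, not the optimal constant. Theorem 1 holds along a subsequence, for a process that depends on $(a_n)$. Both proofs use $K(1)>0$. We do not determine the threshold for kernels vanishing at $1$, or for the locally weighted criterion of [17].

## 6. Appendix

Assume (A1)-(A4) and let $n$ be large. The sign $\lesssim$ hides constants depending only on $K,\Lambda,\beta,\gamma,b$ and, in the proof of Theorem 2, on the constants in $h_*\asymp n^{-1/(2\beta+1)}$.

Fix $C\in\mathcal C$ and $h\in H_n$. Put $m=\mathbb G(C\mid\cdot)$, $\varepsilon_i=Z_i-m(X_i)$, $N=nh$ and $\Theta=h^{-1}+\log^2n$. Write $\#I$ for the number of $X_1,\dots,X_n$ in $I$. Define

$$D(x)=\sum_iK(|x-X_i|/h),\qquad D_j=D(X_j)-K(0),\qquad S_j=\sum_{i\ne j}K_{ij}\varepsilon_i,$$

$$V_j=S_j/D_j,\qquad B_j=\sum_{i\ne j}K_{ij}\big(m(X_i)-m(X_j)\big)/D_j .$$

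If $D_j=0$, set $V_j=1/2-m(X_j)$ and $B_j=0$. Then $|V_j|\le1$, $|B_j|\lesssim h^\beta$, and

$$\Gamma(h):=nCV(C,h)-\sum_j\varepsilon_j^2=\sum_j(V_j+B_j)^2-2\sum_j\varepsilon_j(V_j+B_j).\tag{2}$$

Divide $[0,1]$ into $\lceil1/h\rceil$ equal *cells* $Q$, with centres $x_Q$. Let $Q^*$ be the interval of length $3h$ centred at $x_Q$. Put $r_Q=\log_+(N/\#Q)$, with $r_Q=0$ for empty cells. For a nonempty interval $I\subset Q$, let $I^+=\bigcup_{x\in I}[x-h,x+h]$, so that $Q\subset I^+\subset Q^*$.

We use two elementary facts. First, $K(|x-\cdot|/h)$ is a mixture, of total weight $K(0)$, of indicators of subintervals of $[x-h,x+h]$ centred at $x$. Second, Abel summation gives

$$\Big|\sum_{X_j\in I}g(X_j)y_j\Big|\le\|g\|_{I}\,\sup_{I'\subset I}\Big|\sum_{X_j\in I'}y_j\Big|,\tag{3}$$

where $I'$ ranges over intervals and $\|g\|_I$ is the supremum norm plus the total variation of $g$ on $I$.

### 6.1. The design

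Let $\bar p_n=n^{-1}\sum_{i\le n}p_i$ and $\Phi_n=n^{-1}\sum_{i\le n}\log(\Lambda/p_i)\ge0$. The ergodic theorem and bounded convergence give $\|\bar p_n-f\|_1\to0$ in probability. Put $\theta=\gamma/6$ and $l^*=\lceil\log_2(3n^5)\rceil$.

**Lemma 1.** *There is an event $\Omega_n$ of probability $1-O(n^{-3})$ on which the points $X_i$ are more than $n^{-5}$ apart and, for all intervals $I$,*

$$\Big|\#I-n\int_I\bar p_n\Big|\lesssim\sqrt{n|I|\log n}+\log n .\tag{4}$$

*On $\Omega_n$, for all $h\in H_n$,*

$$\#I\lesssim N2^{-\theta l}\quad\text{if }|I|\le3h2^{-l},\ 0\le l\le l^*,\tag{5}$$

$$r_Q\lesssim1+\log_+\frac{h}{\int_Q\bar p_n}\lesssim\frac1h\int_Q(1+\Phi_n).\tag{6}$$

**Proof.** The separation follows from $p_i\le\Lambda$ and a union bound. By Freedman's inequality [4], a martingale with increments bounded by $1$ and predictable variation at most $v$ exceeds $y$ in absolute value with probability at most $2e^{-y^2/(2v+2y)}$. Apply this to intervals with endpoints in $n^{-1}\mathbb Z$ and sandwich the others. This gives (4). Then (5) follows because $N2^{-\theta l^*}\gtrsim n^{\gamma/6}$.

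Let $P_Q=n\int_Q\bar p_n$. If $P_Q\ge N^{3/4}$, then $\#Q\ge P_Q/2$ by (4). Otherwise $r_Q\le\log N\le4\log(N/P_Q)$. This gives the first inequality in (6), and Jensen's inequality gives the second. $\square$

### 6.2. Local martingale bounds

**Lemma 2.** *Let $(H^\alpha)$ be a countable family of sequences, with $H_t^\alpha$ bounded and $\mathfrak G_{t-1}$-measurable. Let $s_\alpha>0$ and $\sum_\alpha e^{-\ell_\alpha}\le1$. There is a random variable $\xi\ge1$, with $\mathbb P(\xi>1+u)\le e^{-u}$, such that for all $\alpha$ and all positive $v\ge\sum_{t\le n}(H_t^\alpha)^2$,*

$$\max_{t\le n}\Big|\sum_{i\le t}H_i^\alpha\varepsilon_i\Big|\lesssim\sqrt{v\,\big(\xi+\ell_\alpha+|\log(v/s_\alpha)|\big)} .\tag{7}$$

*Suppose that finitely many families are given, and that the $e$-th vanishes unless $X_t\in E_e$, where the sets $E_e$ are disjoint. Then, for $u_e\ge0$,*

$$\mathbb P(\xi_e>1+u_e\text{ for all }e)\le\exp\Big(-\sum_eu_e\Big).\tag{8}$$

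**Proof.** Given $\mathfrak G_{t-1}$, $\varepsilon_t$ is centred and lies in an interval of length one. By Hoeffding's lemma, $\exp\sum_{i\le t}(zH_i^\alpha\varepsilon_i-z^2(H_i^\alpha)^2/8)$ is a supermartingale. Mix these over $\alpha$ and $z=\pm2^ks_\alpha^{-1/2}$, $k\in\mathbb Z$, with weights $e^{-\ell_\alpha}2^{-|k|}/6$. This gives a supermartingale $\mathcal M_t$ with $\mathcal M_0\le1$. Put $\xi=1+\log_+\max_{t\le n}\mathcal M_t$. Then

$$2^ks_\alpha^{-1/2}\Big|\sum_{i\le t}H_i^\alpha\varepsilon_i\Big|\le4^kv/s_\alpha+\xi+\ell_\alpha+|k|+1 .$$

Let $a$ be the bracket in (7), and choose $k$ with $2^k\le\sqrt{as_\alpha/v}<2^{k+1}$. Then $|k|\lesssim a$, and (7) follows.

For (8), stop each $\mathcal M^e$ when it first exceeds $\exp(u_e)$. Given $\mathfrak G_{t-1}$, at most one of them can move at time $t$. The product of the stopped processes is therefore a supermartingale, and Markov's inequality applies. $\square$

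For a cell $Q$, divide $Q^*$ into $2^l$ equal *atoms* of level $l$. Almost surely no observation is an endpoint of an atom. There are at most $4^l$ intervals $I$ made of atoms of level $l$. Let $\xi_Q$ be given by Lemma 2, with $\ell_\alpha=2l+2$, for the following sequences:

- $H_t=\mathbb 1_I(X_t)$, with $s_\alpha=N$;
- when $I\subset Q$, $H_t=\sum_{i<t}(\mathbb 1_I(X_t)+\mathbb 1_I(X_i))K_{it}\varepsilon_i$, with $s_\alpha=N^2$.

For the second sequence,

$$\sum_{t\le n}H_t\varepsilon_t=A(I):=\sum_{X_j\in I}\varepsilon_jS_j .$$

We claim that, with probability $1-O(n^{-b-2})$,

$$\sum_Q\xi_Q^2\lesssim\Theta .\tag{9}$$

Split the cells into seven classes, within each of which the $Q^*$ are disjoint. Put $y=(b+3)\log n$ and $\varphi(u)=\exp(\min(u,y)^2/(2y))$. Under the standard exponential law, $\varphi$ has mean at most $1+8/y$. Write $\varphi(u)=1+\int_0^u\varphi'$ and expand the product. For a class of $q$ cells, (8) then gives $\mathbb E\prod\varphi(\xi_Q-1)\le e^{8q/y}$. Hence $\sum\min(\xi_Q-1,y)^2\le16q+2y^2$ except with probability $e^{-y}$. Also $\max\xi_Q\le1+y$ except with probability $qe^{-y}$. This proves (9).

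Put $\lambda_Q=\xi_Q+r_Q$. Let $\varepsilon^*(I)$ be the supremum of $|\sum_{i\le t}\varepsilon_i\mathbb 1_{I'}(X_i)|$ over $t\le n$ and intervals $I'\subset I$.

**Lemma 3.** *On $\Omega_n$, the following hold for intervals $I$ and $0\le l\le l^*$.*

*(a) If $I\subset Q^*$ and $|I|\le3h2^{-l}$, then $\varepsilon^*(I)\lesssim\sqrt{N\xi_Q}\,2^{-\theta l/4}$.*

*(b) If $I\subset Q^*$ and $\#Q\ge1$, then $\varepsilon^*(I)\lesssim\sqrt{(\#I+\#Q)\lambda_Q}$.*

*(c) If $I\subset Q$ and $|I|\le3h2^{-l}$, then $|A(I)|\lesssim N\xi_Q\,2^{-\theta l/8}$.*

*(d) If $I\subset Q$ and $\#Q\ge1$, then $|A(I)|\lesssim\lambda_Q\sqrt{\#Q\cdot\#I^+}$.*

**Proof.** Let $I_l$ be the union of the atoms of level $l$ contained in $I$. Then $I_{l+1}\setminus I_l$ has at most two atoms. Also $I\setminus I_l$ consists of at most two intervals, each inside an atom of level $l$. For $l=l^*$ these contain at most two observations in all. The bounds in (a) and (b) are monotone in $I$, so it suffices to treat $I'=I$.

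(a) By (5) and (7), an atom of level $k\le l^*$ contributes at most a constant times

$$\sqrt{N2^{-\theta k}(\xi_Q+k)}\lesssim\sqrt{N\xi_Q}\,2^{-\theta k/4}.$$

Sum over $l\le k\le l^*$. The two remaining observations are absorbed because $N2^{-\theta l^*}\gtrsim1$.

(b) Take $l=\min(l^*,\lceil8r_Q/(\theta\log2)\rceil)$. Then $l\lesssim\lambda_Q$, and either $l=l^*$ or $2^{-\theta l/8}\le\min(1,\#Q/N)$. Apply (7) to $I_l$ with $v=\#I+\#Q$, for which $|\log(v/N)|\lesssim\lambda_Q$. The set $I\setminus I_l$ contributes at most $2$ if $l=l^*$, and $O(\sqrt{\#Q\,\xi_Q})$ otherwise, by (a).

(c) The mixture representation of $K$ shows that the sequence defining $A(I)$ satisfies

$$\sum_tH_t^2\lesssim\#I\cdot\varepsilon^*(I^+)^2+\#I^+\cdot\varepsilon^*(I)^2.\tag{10}$$

For an atom of level $k$, (5) and (a) bound this by a constant times $N^2\xi_Q2^{-\theta k/2}$. By (7), the atom contributes $O(N\xi_Q2^{-\theta k/8})$. Sum as in (a). Each remaining observation contributes at most $|S_j|\lesssim\sqrt{N\xi_Q}$.

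(d) Take $l$ as in (b). By (b) and (10), we may apply (7) to $A(I_l)$ with $v$ a constant multiple of $\lambda_Q\,\#Q\cdot\#I^+$. Here $|\log(v/N^2)|\lesssim\lambda_Q$, which gives the required bound for $I_l$. If $l<l^*$, (c) bounds the rest by $O(\#Q\,\xi_Q)$. If $l=l^*$, use $|S_j|\lesssim\sqrt{\lambda_Q\,\#I^+}$ from (b). $\square$

The next lemma shows that a cell whose count is depleted by a factor $R$ has an effect of order at most $\xi_Q+\log R$. On nonempty cells define $\tilde m(x)=\sum_iK(|x-X_i|/h)m(X_i)/D(x)$. On an empty cell put $\tilde m=m(x_Q)$.

**Lemma 4.** *On $\Omega_n$, for every cell $Q$,*

$$\sum_{X_j\in Q}V_j^2+\Big|\sum_{X_j\in Q}\varepsilon_jV_j\Big|\lesssim\lambda_Q,\qquad \|\tilde m-m(x_Q)\|_Q\lesssim h^\beta(1+r_Q).$$

**Proof.** We may assume $\#Q\ge1$. For $x\in Q$ let

$$z(x)=\max\big(\#[x-h,x_Q],\ \#[x_Q,x+h]\big).$$

Then $D\asymp z$ and $\#Q/2\le z\lesssim N$. As $z$ is the maximum of a nonincreasing and a nondecreasing function, the set $\{2^{k-1}<z\le2^k\}$ consists of at most two intervals $I$. For each of them $\#I^+\le2^{k+1}$, so $\|D\|_I\lesssim2^k$ and $\|1/D\|_I\lesssim2^{-k}$.

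The numerator of $\tilde m-m(x_Q)$ has norm $O(2^kh^\beta)$ on $I$, so $\|\tilde m-m(x_Q)\|_I\lesssim h^\beta$. There are $O(1+r_Q)$ such intervals, which proves the second assertion.

The first assertion is trivial if $\#Q<2K(0)/K(1)$. Otherwise $D-K(0)\ge D/2$ on $Q$. Lemma 3(b) then gives $V_j^2\lesssim\lambda_Q/\#Q$. By (3) and Lemma 3(d),

$$\Big|\sum_{X_j\in Q}\varepsilon_jV_j\Big|\lesssim\sum_{2^k\ge\#Q/2}2^{-k}\lambda_Q\sqrt{2^k\,\#Q}\lesssim\lambda_Q.\qquad\square$$

### 6.3. Global bounds

From now on, $O_{\mathbb P}$ and $o_{\mathbb P}$ terms involving a general $h$ are uniform in $h\in H_n$.

**Lemma 5.** *(i) There is $c>0$ such that, with probability tending to one, $\int\sum_jV_j^2\,d\varpi\ge c/h$ for all $h\in H_n$ with $h\le\log^{-2}n$.*

*(ii) Uniformly in $C$, $\sum_j(\mathbb G_n(C,X_j)-\mathbb G_{n,j}(C,X_j))^2=o_{\mathbb P}(1/h)$.*

*(iii) Under (L), $\int\sum_jV_j^2\,d\varpi=O_{\mathbb P}(\Theta)$ and $\int|\sum_j\varepsilon_jV_j|\,d\varpi=o_{\mathbb P}(\Theta)$.*

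**Proof.** We work on $\Omega_n$. Put

$$\bar D(x)=n\int_0^1K(|x-y|/h)f(y)\,dy,\qquad S_Q=\sum_iK_{Qi}\varepsilon_i,\qquad K_{Qi}=K(|x_Q-X_i|/h).$$

Then $\bar D\asymp N$ on $[0,1]$ and $\|1/\bar D\|_{Q^*\cap[0,1]}\lesssim1/N$. Consider the two sequences

$$\sum_{i<t}\Big(\frac1{\bar D(X_t)}+\frac1{\bar D(X_i)}\Big)K_{it}\varepsilon_i,\qquad\sum_QK_{Qt}\sum_{i<t}K_{Qi}\varepsilon_i .$$

By (3), (5), Lemma 3(a) and (9), their sums of squares are $O(\Theta)$ and $O(N^2\Theta)$. Apply Lemma 2 to each, with $s=\Theta$ and $s=N^2\Theta$ respectively. Outside an event of probability $O(n^{-b-2})$ we obtain

$$\Big|\sum_j\frac{\varepsilon_jS_j}{\bar D(X_j)}\Big|\lesssim\sqrt{\Theta\log n},\qquad\sum_QS_Q^2\ge K(1)^2\sum_i\varepsilon_i^2-O\big(N\sqrt{\Theta\log n}\big).\tag{11}$$

Note that $\sqrt{\Theta\log n}=o(\Theta)$. The sets $C$ for which (9) or (11) fails at some $h\in H_n$ have expected $\varpi$-measure $O(n^{-2})$. The sums in the lemma and $\sum_i\varepsilon_i^2$ are $O(n)$, so these sets may be ignored.

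Fix a small $\delta>0$. Call $Q$ *good* if $|\#I-n\int_If|\le\delta^2N$ for all intervals $I\subset Q^*$, and *bad* otherwise. By (4), the number of bad cells is

$$O\big(\|\bar p_n-f\|_1/(\delta^2h)\big)=o_{\mathbb P}(1/h).$$

By (9) and the Cauchy-Schwarz inequality,

$$\sum_{Q\text{ bad}}\xi_Q=o_{\mathbb P}(\Theta).\tag{12}$$

(i) In a good cell, at least $\delta N/(2\Lambda)$ observations lie within $\delta h/2$ of $x_Q$. For these, the mixture representation and Lemma 3(a) give $|S_j-S_Q|\lesssim\sqrt{N\xi_Q}\,\delta^{\theta/4}$. Since $D_j\lesssim N$, (11) and (12) yield

$$\sum_jV_j^2\gtrsim\delta\sum_{Q\text{ good}}\Big(\frac{S_Q^2}N-O(\delta^{\theta/2}\xi_Q)\Big)\ge\delta\Big(\frac{K(1)^2}{nh}\sum_i\varepsilon_i^2-O(\delta^{\theta/2}\Theta)-o_{\mathbb P}(\Theta)\Big).$$

Here we used $S_Q^2\lesssim N\xi_Q$ on bad cells. The ergodic theorem gives $n^{-1}\int\sum_i\varepsilon_i^2\,d\varpi\to\sigma^2$, and $\Theta\le2/h$ in the stated range. Take $\delta$ small.

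(ii) For $X_j\in Q$, the two estimators differ by at most $K(0)/D(X_j)\lesssim1/\#Q$. A good cell thus contributes $O(1/N)$ and a bad cell $O(1)$.

(iii) Under (L), $\mathbb E\int\Phi_n=\mathbb E\int\Phi_1<\infty$. The first claim follows from Lemma 4, (6) and (9).

By convexity, $\mathbb E\int(\Phi_n-t)_+\le\mathbb E\int(\Phi_1-t)_+$, which tends to $0$ as $t\to\infty$. The bad cells have total length $o_{\mathbb P}(1)$, so (6) gives

$$\sum_{Q\text{ bad}}r_Q=o_{\mathbb P}(1/h).\tag{13}$$

Now compare $\sum\varepsilon_jV_j$ with the first sum in (11), cell by cell. On a bad cell the difference is $O(\lambda_Q)$, by Lemma 4, (3) and Lemma 3(c). On a good cell, the function $1/(D-K(0))-1/\bar D$ has supremum $O(\delta/N)$ and variation $O(1/N)$. Cut the cell into $\lceil1/\delta\rceil$ equal intervals, and apply (3) and Lemma 3(c) to each. The difference is then $O(\delta^{\theta/8}\xi_Q)$. By (9) and (11)-(13),

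$$\Big|\sum_j\varepsilon_jV_j\Big|\le O(\delta^{\theta/8}\Theta)+o_{\mathbb P}(\Theta).$$

Since $\delta$ is arbitrary, the claim follows. $\square$

The smoothed function $\tilde m$ depends on future covariates, so we need a uniform bound for the bias term too. Write $\|u\|_n^2=n^{-1}\sum_ju(X_j)^2$.

**Lemma 6.** *For each $C$ there is $\zeta\ge1$ with $\mathbb E\zeta\le2$ such that, on $\Omega_n$, for all $W\ge1$ and all $u:[0,1]\to[-1,1]$ of total variation at most $W$,*

$$\Big|\sum_j\varepsilon_ju(X_j)\Big|\lesssim\sqrt\zeta\,\Big(\sqrt{nW\|u\|_n}+W\log^2n\Big).$$

**Proof.** Use the dyadic atoms of $[0,1]$. The number of unions of at most $k$ intervals made of atoms of level $l$ is $\exp O(k\log(2+2^l/k))$. Apply Lemma 2 to their indicators, for all $k\ge1$ and $l\ge0$, with $s_\alpha=n$ and $\ell_\alpha$ a large multiple of $k\log(2+2^l/k)$. Call the resulting variable $\zeta$.

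Let $U$ be any union of $k$ intervals, with $\mu=\#U/n>0$, and let $U_l$ be the union of their inner approximations of level $l$. Put $l_0=\min(l^*,\lceil\log_2(k/\mu)\rceil)$. By (7), $U_{l_0}$ contributes at most a constant times

$$\sqrt{\zeta n\mu k\log(e/\mu)}\lesssim\sqrt{\zeta nk}\,\mu^{1/3}.$$

For $l_0<l\le l^*$, the set $U_l\setminus U_{l-1}$ has at most $2k$ atoms. By (4) it contains $O(n\mu_l+k\log n)$ observations, where $\mu_l=k2^{-l}\le\mu2^{l_0-l}$. By (7) it contributes $O(\sqrt\zeta(\sqrt{nk}\,\mu_l^{1/3}+k\log n))$. At most $2k$ observations remain. Therefore

$$\Big|\sum_{X_j\in U}\varepsilon_j\Big|\lesssim\sqrt\zeta\,\big(\sqrt{nk}\,(\#U/n)^{1/3}+k\log^2n\big).\tag{14}$$

Only the values $u(X_j)$ matter, so we may take $u$ to be a step function. The set $\{u>t\}$ is a union of $k_t$ intervals, where $\int_0^1k_t\,dt\le2W$. Its empirical mass is at most $\min(1,\|u\|_n^2/t^2)$. Integrate (14) over $t\in(0,1)$, using the Cauchy-Schwarz inequality and

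$$\int_0^\infty\min(1,\|u\|_n^2/t^2)^{2/3}dt=4\|u\|_n .$$

This treats the positive part of $u$. The negative part is identical. $\square$

### 6.4. Proof of Theorem 1

Parts (i) and (ii) were proved in Section 4. Take $n=n_k$ and let $k\to\infty$. Here $m=1/2$ and $B_j=0$, so

$$\Gamma(h)=\sum_Q\Gamma_Q,\qquad\Gamma_Q=\sum_{X_j\in Q}(V_j^2-2\varepsilon_jV_j).$$

By Lemma 4, $|\Gamma_Q|\lesssim\lambda_Q$ on $\Omega_n$.

*Step 1: cells that do not resolve the traps of level $k$.* Suppose that $h\ge48Mh_k$, or that $h=h_k$ and $Q\cap J_k=\emptyset$. Every block of level at least $k$ that meets $Q$ has length at most $h/8$, and at most two such blocks are cut by the ends of $Q$. Hence $\int_Qp_i\ge10^{-L_{k-1}}h/4$, and (6) gives $r_Q\lesssim L_{k-1}$. By (9), with probability tending to one, simultaneously for these $h\in H_n$, the sum over these cells satisfies

$$\sum|\Gamma_Q|\lesssim L_{k-1}/h_k .\tag{15}$$

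In Steps 2-4 we take $h=h_k$ and drop the index from $L,\nu$. Let $\Gamma'$ be the sum of $\Gamma_Q$ over the cells meeting $J_k$. It involves no observation from the blocks of other levels.

*Step 2: a regular event.* The clock at time $1$ takes each value with probability at most $2/n$. So, with probability $1-O(1/L)$, it is at least $(2L+1)\tau$ and there is no marker of level $k$ in $[1,n]$. In that case the traps stay fixed during $[1,n]$, and each runs through its $2L+1$ rounds exactly once, in order.

Given such markers and the labels, the size of a batch, the size of a mask, and the number of other observations in a trap are binomial, with means $\nu$, $L^2\nu$ and $6\nu$. Since $\nu\ge L^3\log n$, Chernoff's bound shows that all these numbers are within a factor $1\pm1/L$ of their means, with probability tending to one. Call the intersection of these events the regular event.

*Step 3: reduction to batch means.* Let $\mathcal D$ be generated by $(U_t)$, the markers, the labels and all batch sums. The covariates and the regular event are $\mathcal D$-measurable. Given $\mathcal D$, the errors outside the batches are independent and centred. The batches are independent of these errors and of each other, and each batch is exchangeable.

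Thus $\Gamma_Q$ and $\Gamma_{Q'}$ in $\Gamma'$ are conditionally independent when $|x_Q-x_{Q'}|>4h$. Moreover $\mathbb E\Gamma_Q^2\lesssim\log^2n$, because $\lambda_Q\le\xi_Q+\log n$, $|\Gamma_Q|\le3n$ and $\mathbb P(\Omega_n^c)\lesssim n^{-3}$. It follows that

$$\Gamma'-\mathbb E(\Gamma'\mid\mathcal D)=O_{\mathbb P}(h^{-1/2}\log n)=o_{\mathbb P}(1/h).\tag{16}$$

Put $\bar\varepsilon_i=\mathbb E(\varepsilon_i\mid\mathcal D)$. This is the batch mean for members of a batch, and zero otherwise. Let $w_{ji}=K_{ij}/D_j$ for $i\ne j$ (zero if $D_j=0$), and put $\bar V_j=\sum_{i\neq j}w_{ji}\bar\varepsilon_i$.

The conditional covariance matrix of the errors involved has norm at most $1/2$, so

$$\sum_j\operatorname{Var}(V_j\mid\mathcal D)\le\sum_j\sum_{i\ne j}w_{ji}^2\lesssim1/h .$$

On the regular event, distinct members of one batch have conditional covariance $O(1/\nu)$ and weight $w_{ji}=O(1/(L\nu))$. Hence $\sum_j\operatorname{Cov}(\varepsilon_j,V_j\mid\mathcal D)$ is $O(1)$ per trap. Also $\bar V_j=0$ for the terms of $\Gamma'$ outside the traps. On the regular event, therefore,

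$$\mathbb E(\Gamma'\mid\mathcal D)=\sum_{\text{traps}}G+O(1/h),\qquad G=\sum_{X_j\in\text{trap}}\big(\bar V_j^2-2\bar\varepsilon_j\bar V_j\big).\tag{17}$$

*Step 4: a typical trap gains a multiple of $L$.* Let $\bar T=\sum_{r\le2L}|T_r|$. On the regular event:

- $|\bar V_j|\lesssim\bar T/(L\nu)$ in the batches;
- $|\bar V_j|\lesssim\bar T/(L^2\nu)$ in the mask;
- $|\bar V_j|\lesssim\max_r|T_r|/\nu$ for the $O(\nu)$ other observations, since $\bar V_j$ is a weighted average of the $\bar\varepsilon_i$ or is zero.

Consequently

$$|G|\lesssim\sum_rT_r^2/\nu .\tag{18}$$

Given markers as in Step 2, the sums $T_1,\dots,T_{2L}$ of one trap are i.i.d. and symmetric, with $\mathbb ET_r^2=\nu/4$ and $\mathbb ET_r^4\lesssim\nu^2$. Hence $\mathbb ET_r^\pm=\kappa\sqrt\nu$ with $\kappa\asymp1$.

Call the trap *typical* if $\max_r|T_r|\le L^{1/3}\sqrt\nu$ and, in each search, both $\sum T_r^+$ and $\sum T_r^-$ are within $L^{3/4}\sqrt\nu$ of $L\kappa\sqrt\nu$. By Markov's inequality, a trap is atypical with probability $O(L^{-1/3})$. The atypical traps therefore form a proportion $o_{\mathbb P}(1)$ of all traps. By (18) and the Cauchy-Schwarz inequality, they contribute $o_{\mathbb P}(L)$ times the total number of traps to (17).

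Consider a typical trap. The mask contributes $O(1)$ to $G$, and the other observations outside the batches contribute $O(L^{2/3})$. Say that two observations are *neighbours* if they are within distance $h$. The construction gives the following relations.

- Any two members of the same search are neighbours, with weight $K(0)+o(1)$.
- The positive batches of the first search lie to the left of $h+I_1$. They are neighbours of the whole second search, with weight $K(1)+o(1)$. The negative batches of the first search have no neighbour in the second.
- The negative batches of the second search lie to the left of $I_2$, so they are neighbours of the whole mask. No other batch has a neighbour in the mask.

In each search, the batch sums add up to $o(L\sqrt\nu)$, while $\bar T\lesssim L\sqrt\nu$. Hence $\bar V_j=o(\nu^{-1/2})$ throughout the first search. The same bound holds in the negative batches of the second search, because the mask makes $D_j\gtrsim L^2\nu$ there.

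For $j$ in a positive batch of the second search,

$$\sum_{i\ne j}K_{ij}\bar\varepsilon_i=(K(1)+o(1))L\kappa\sqrt\nu,\qquad D_j=(K(0)L+K(1)L^++o(L))\nu,$$

where $L^+\le L$ counts the positive batches of the first search. Thus, uniformly in these $j$,

$$\bar V_j=\frac{\chi\kappa+o(1)}{\sqrt\nu},\qquad\chi=\frac{K(1)}{K(0)+K(1)L^+/L}\in\Big[\frac{K(1)}{2K(0)},1\Big].$$

There are at most $(1+o(1))L\nu$ such indices, and their $\bar\varepsilon_j$ add up to $(1+o(1))L\kappa\sqrt\nu$. Therefore

$$G\le L\kappa^2(\chi^2-2\chi)+o(L)\le-\frac{K(1)}{2K(0)}\kappa^2L+o(L).$$

*Step 5: conclusion.* There are at least $q_k/(12Mh_k)$ traps, and $q_kL_k=kL_{k-1}$. By (15)-(17), there is $c_1>0$ such that, with probability tending to one,

$$\Gamma(h_k)\le-c_1\frac{kL_{k-1}}{h_k},\qquad\Gamma(h)\ge-\frac{L_{k-1}}{c_1h_k}\quad\text{for all }h\in H_n,\ h\ge48Mh_k .\tag{19}$$

For large $k$ this forces $\hat h_n<48Ma_n$. Lemma 5(i) and (ii) then give $ASE(\hat h_n)\ge c/(na_n)$.

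For deterministic $h_n$, Lemmas 4 and 5(ii) give $nASE(h_n)=O_{\mathbb P}(\log n/h_n)$, since $\mathbb E\lambda_Q\lesssim\log n$.

Finally, keeping $j$ in the denominator of $\mathbb G_{n,j}$ changes the prediction at $X_j\in Q$ by $O(1/\#Q)$. It therefore changes $nCV(h)$ by $O(1/h)$, which (19) absorbs. This proves Remark 2. $\square$

### 6.5. Proof of Theorem 2

Let $m_0$ be the step function that agrees with $m$ at the centres of the cells for the bandwidth $h_*$, and put $u=\tilde m-m_0$. We have $\tilde m(X_j)-m(X_j)=B_jD_j/D(X_j)$ and $\sum_j1/D(X_j)\lesssim1/h$. Consequently

$$\sum_j\varepsilon_jB_j=\sum_j\varepsilon_ju(X_j)+\sum_j\varepsilon_j(m_0-m)(X_j)+O(h^{\beta-1}),$$

$$n\|u\|_n^2\le2\sum_jB_j^2+O(1/h_*).$$

The sum involving $m_0-m$ is a martingale that does not depend on $h$, with variance $O(1/h_*)$.

By Lemma 4 and (6), the total variation of $u$ is at most $W$, a constant multiple of $(1+\int\Phi_n)\min(h,h_*)^{\beta-1}$. Lemma 6 and Young's inequality give

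$$2\Big|\sum_j\varepsilon_ju(X_j)\Big|\le\frac n8\|u\|_n^2+O\big(\zeta(nW^2)^{1/3}+\zeta W\log^2n\big).$$

Put $R(h)=\max(h_*^{-1},h_*^{-1/3}h^{-2/3})$. We have $nh_*^{2\beta+1}\asymp1$ and $\min(h,h_*)\ge n^{\gamma-1}$. Hence $(nW^2)^{1/3}$, $W\log^2n$ and $h^{\beta-1}$ are all $O_{\mathbb P}(R(h))$.

Let $\bar\Gamma,\mathsf L,\mathsf V,\mathsf B$ be the $\varpi$-averages of $\Gamma$, $\sum(V_j+B_j)^2$, $\sum V_j^2$ and $\sum B_j^2$. Since $\int\zeta\,d\varpi=O_{\mathbb P}(1)$, (2) and Lemma 5(iii) yield

$$|\bar\Gamma(h)-\mathsf L(h)|\le\tfrac14\mathsf B(h)+o_{\mathbb P}(\Theta)+O_{\mathbb P}(R(h)).\tag{20}$$

We have $\mathsf B(h)\lesssim nh^{2\beta}$ and $\mathsf V(h)=O_{\mathbb P}(\Theta)$. Hence

$$\bar\Gamma(\hat h_n)\le\bar\Gamma(h_*)=O_{\mathbb P}(1/h_*).$$

For $h\le h_*$, use $\mathsf L\ge\mathsf V/2-\mathsf B$ and Lemma 5(i). With probability tending to one, (20) gives

$$\bar\Gamma(h)\ge\frac c{4h}-O_{\mathbb P}\big(h_*^{-1/3}h^{-2/3}\big).$$

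The last two displays imply $h_*/\hat h_n=O_{\mathbb P}(1)$. Thus $\Theta$, $R$ and $\mathsf V$, evaluated at $\hat h_n$, are all $O_{\mathbb P}(1/h_*)$. Inserting $\mathsf B\le2\mathsf L+2\mathsf V$ into (20), we obtain

$$\tfrac12\mathsf L(\hat h_n)\le\bar\Gamma(\hat h_n)+O_{\mathbb P}(1/h_*)\le O_{\mathbb P}(1/h_*).$$

By Lemma 5(ii), $nASE(\hat h_n)=O_{\mathbb P}(1/h_*)$, which is (1). $\square$

## 7. Examples

**Example 1.** Let $\vartheta$ be uniform on $[0,1]$ and $\alpha$ irrational. Given $\vartheta$, draw the $X_i$ independently with densities $1+\cos2\pi(x-\vartheta-i\alpha)$. Draw the $Y_i$ conditionally independently from any $\mathbb G(\cdot\mid X_i)$ satisfying (A2).

The process is ergodic, being a factor of the product of an irrational rotation and an i.i.d. sequence. It is not mixing, since $\mathbb E\cos2\pi(X_k-X_0)=\frac14\cos2\pi k\alpha$ for $k\ge1$. The densities have zeros, but $\int_0^1\log(1+\cos2\pi x)\,dx=-\log2$. Jensen's inequality gives (L), and Theorem 2 applies.

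**Example 2.** The supremum criterion of [17] can disregard part of the class even for i.i.d. data. Let $X$ be uniform and $\mathcal C=\{C_1,C_2\}$. Let $\mathbb G(C_1\mid\cdot)=1/2$, and let $\mathbb G(C_2\mid\cdot)\le1/20$ be any nonconstant Hölder function. Suppose that $b_n=\max H_n\le\log^{-2}n$.

By Lemma 5(iii), uniformly in $h$,

$$CV(C_1,h)=\tfrac14+o_{\mathbb P}(1),\qquad CV(C_2,h)\le\tfrac2{20}+\tfrac4{400}+o_{\mathbb P}(1).$$

With probability tending to one, the supremum rule therefore minimizes $CV(C_1,\cdot)$. By Lemma 5(i) and (iii), the function $\Gamma$ for $C_1$ lies between $c/(2h)$ and $O_{\mathbb P}(1/h)$. The selected bandwidth is thus of order $b_n$ in probability, whatever the smoothness of $\mathbb G(C_2\mid\cdot)$.
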